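# A SHORT PROOF OF A CORRECTED RADEMACHER BOUND FOR MAXIMUM LIKELIHOOD ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the Rademacher bound for maximum likelihood estimation proposed by Lee and colleagues, in which a tail condition replaces boundedness of the log-likelihood. As printed, that bound is false, even for a class with one density. We prove a corrected bound, under the same hypothesis and with the same failure probability, by clipping the centred log-likelihood and applying McDiarmid's inequality once. The correction is a single additive term whose coefficient cannot be lowered. It vanishes, giving the original statement exactly, when no log-density exceeds its own mean by more than the clipping level. We also give short proofs of their moment generating function bound (for standard Gaussian data and differentiable log-densities) and of a repaired form of their covering bound for Gaussian mixtures with bounded parameters.

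## Acknowledgement

The problem, the hypothesis distance and the mixture example come from [Lee et al., 2021]. Truncation, symmetrisation and volumetric nets are classical. The counterexample in Section 3.1 is in the spirit of Example 1 of [Combes, 2015]. The rotation in Section 4 is due to Maurey and Pisier [Pisier, 1986].

## 1. Background

Suppose that $X_1,\dots,X_m$ are drawn independently from a density $p$ on $\mathbb R^d$, and that we fit them by maximising the likelihood over a class $\mathcal H$ of densities. To judge how well the fit generalises, [Lee et al., 2021] compares

$$f(x_1,\dots,x_m)\overset{\text{def}}{=}\sup_{h\in\mathcal H}\Big(\mathbb E[\log h(X)]-\frac1m\sum_{i=1}^m\log h(x_i)\Big)$$

with the Rademacher complexity

$$\mathcal R_{\mathcal H}(m)\overset{\text{def}}{=}\mathbb E\Big[\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_i\log h(X_i)\Big],$$

where the $\sigma_i$ are independent uniform signs. The textbook argument [Mohri et al., 2018] requires a bounded loss, which $\log h$ need not be.

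We take the main theorem of [Lee et al., 2021] to be its general answer to this difficulty, Theorem 5.2. It is phrased through the *hypothesis distance* $d_{\mathcal H}(x,x')=\sup_h|\log h(x)-\log h(x')|$. It asserts that if $c,\eta>0$ satisfy

$$\mathbb P_X\Big(\mathbb E_{X'}[d_{\mathcal H}(X,X')]\ge mc\Big)\le\eta, \tag{1.1}$$

then for every $\epsilon>0$,

$$\mathbb P\Big(f(X_1,\dots,X_m)>\epsilon+2\mathcal R_{\mathcal H}(m)\Big)\le\exp\Big(-\frac{\epsilon^2}{2mc^2}\Big)+m\eta. \tag{1.2}$$

**This implication is false** (Proposition 3.4), so it cannot be proved in its printed generality. A rare region of very high likelihood can raise $\mathbb E[\log h(X)]$ without appearing in the sample. Theorem 3.2 accounts for this by adding one term $\tau$ to the threshold, and keeps every constant of (1.2). Theorem 3.6 is an alternative repair that enlarges the complexity term instead. Sections 4 and 5 treat the Gaussian bound and the mixture example of the same paper.

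A reader who knows the extensions of McDiarmid's inequality may expect one of them to be needed here. Those of [Kutin, 2002] and [Warnke, 2016] require a worst-case bound on the differences, and those of [Kontorovich, 2014] and [Maurer and Pontil, 2021] require exponential moments. The Rademacher bound of [Eshima et al., 2026, Corollary 3.14] requires non-negative losses with a moment of order above one. None of these assumptions follows from (1.1). The closest general result is [Combes, 2015]. It uses a Lipschitz extension to obtain concentration around a conditional mean, which must then still be compared with $\mathcal R_{\mathcal H}(m)$.

Our proof needs no such extension. It also dispenses with the Doob martingale, the increment estimates and the approximate Azuma inequality of [Lee et al., 2021]. To the two tools of the bounded case it adds only two pointwise inequalities and a union bound. We claim no novelty for truncation itself. See [Adamczak, 2008] for its use with empirical processes, and [Kulynych and Asoodeh, 2026] for clipping combined with McDiarmid's inequality and a tail bias in another problem.

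## 2. Setup

The variables $X,X',X_i,X_i'$ are independent with density $p$, and $y_+=\max(y,0)$. The members of $\mathcal H$ are positive on a common set of full $p$-measure, over which all points $x$ range. Each $\log h$ is $p$-integrable, so that $f$ is defined.

To keep suprema measurable, we take $\mathcal H$ to be countable. Nothing changes if every $\log h$ is a limit, both pointwise and in $L^1(p)$, of a sequence from a fixed countable subclass. Inside $\mathbb E$ and $\mathbb P$, we abbreviate $f(X_1,\dots,X_m)$ to $f$.

**Definition 2.1** (Centred Loss and its Envelopes). Let

$$g_h(x)=\mathbb E[\log h(X')]-\log h(x),\qquad V(x)=\sup_{h}g_h(x),\qquad U(x)=\sup_h\big(-g_h(x)\big).$$

**Remark 2.2.** We have $f=\sup_h\frac1m\sum_i g_h(x_i)$. Also, since $g_h(x)=\mathbb E[\log h(X')-\log h(x)]$,

$$\max\big(U(x),V(x)\big)=\sup_h|g_h(x)|\le\mathbb E_{X'}[d_{\mathcal H}(x,X')]. \tag{2.1}$$

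The usual symmetrisation does not use boundedness. We include it for completeness.

**Lemma 2.3** (Symmetrisation). *We have $\mathbb E[f]\le2\mathcal R_{\mathcal H}(m)$.*

*Proof.* Write $\mathbb E[\log h(X)]$ as the expectation of $\frac1m\sum_i\log h(X_i')$, and move this expectation outside the supremum. Exchanging $X_i$ and $X_i'$ whenever $\sigma_i=-1$ preserves the joint law, so

$$\mathbb E[f]\le\mathbb E\Big[\sup_h\frac1m\sum_{i=1}^m\sigma_i\big(\log h(X_i')-\log h(X_i)\big)\Big]\le2\mathcal R_{\mathcal H}(m).$$

Every supremum here dominates an integrable variable, so all expectations exist in $(-\infty,\infty]$. □

## 3. Generalisation Bound using Clipping

We recall the bounded differences inequality of [McDiarmid, 1989].

**Lemma 3.1** (McDiarmid). *Let $F$ be a measurable real function of $m$ independent random variables. If changing one argument changes $F$ by at most $a$, then for all $\epsilon>0$,*

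$$\mathbb P(F>\mathbb E[F]+\epsilon)\le\exp\Big(-\frac{2\epsilon^2}{ma^2}\Big).$$

**Theorem 3.2.** *Let $c,\eta>0$. Assume (1.1), or merely its consequence $\mathbb P(V(X)>mc)\le\eta$. Put*

$$\tau\overset{\text{def}}{=}\mathbb E\big[(U(X)-mc)_+\big].$$

*Then for all $\epsilon>0$,*

$$\mathbb P\Big(f>\epsilon+2\mathcal R_{\mathcal H}(m)+\tau\Big)\le\exp\Big(-\frac{\epsilon^2}{2mc^2}\Big)+m\eta.$$

*In particular, (1.2) holds as it stands if, in addition, $U(X)\le mc$ almost surely.*

*Proof.* Let $\bar g_h(x)$ be the point of $[-mc,mc]$ nearest to $g_h(x)$, and let $\bar f=\sup_h\frac1m\sum_i\bar g_h(x_i)$. Changing one argument changes $\bar f$ by at most $2c$. By Lemma 3.1,

$$\mathbb P\big(\bar f>\mathbb E[\bar f]+\epsilon\big)\le\exp\Big(-\frac{\epsilon^2}{2mc^2}\Big).$$

Clipping raises only values below $-mc$, so $\bar g_h\le g_h+(U-mc)_+$ for every $h$. By Lemma 2.3,

$$\mathbb E[\bar f]\le\mathbb E[f]+\tau\le2\mathcal R_{\mathcal H}(m)+\tau.$$

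Clipping lowers only values above $mc$, so $g_h(x)\le\bar g_h(x)$ for every $h$ whenever $V(x)\le mc$. By the union bound,

$$\mathbb P(f>\bar f)\le m\eta.$$

The three displays together give the theorem. □

**Remark 3.3.** If every $h\in\mathcal H$ satisfies $\log h\le B_1$ and $\mathbb E[\log h(X)]\ge-B_2$, then $\tau=0$ as soon as $mc\ge B_1+B_2$. In general, (1.1) and (2.1) give $\mathbb P(U(X)>mc)\le\eta$. The Cauchy–Schwarz inequality then yields $\tau\le\sqrt{\eta\,\mathbb E[U(X)_+^2]}$. When this moment is finite and $m\eta\to0$, the correction is $o(m^{-1/2})$.

### 3.1. the extra term is necessary.

**Proposition 3.4.** *For each $0\le\theta<1$, Theorem 3.2 becomes false if $\tau$ is replaced by $\theta\tau$, even under (1.1) and with $\mathcal H=\{p\}$. In particular, (1.1) does not imply (1.2).*

*Proof.* For $m\ge2$, take $c=1/m$, $\eta=1/m^2$ and $L=m^2-1$. On $\mathbb R$, let

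$$A=[0,1-\eta],\qquad B=[1,1+\eta e^{-L}],\qquad p=\mathbf 1_A+e^L\mathbf 1_B,\qquad\mathcal H=\{p\}.$$

Then $\log p$ equals $0$ on $A$ and $L$ on $B$, and $\mathbb P(X\in B)=\eta$. For $x\in A$,

$$g_p(x)=\mathbb E_{X'}[d_{\mathcal H}(x,X')]=\eta L=1-\eta<mc.$$

Hence (1.1) holds. We have $\mathcal R_{\mathcal H}(m)=0$ because $\mathcal H$ has one element. We have $\tau\le\eta L<1$ because $U<0$ on $A$ and $U\le L$ on $B$.

With probability at least $1-1/m$, all samples lie in $A$, and then $f=1-\eta$. Take $\epsilon=(1-\theta)/2$. For large $m$ we have $\epsilon+\theta\tau\le(1+\theta)/2<1-\eta$, so

$$\mathbb P\big(f>\epsilon+2\mathcal R_{\mathcal H}(m)+\theta\tau\big)\ge1-\frac1m.$$

The proposed upper bound is $e^{-m\epsilon^2/2}+1/m$, which tends to $0$. □

**Remark 3.5.** For $m=10$ and $\epsilon=0.9$ in this example, the left side of (1.2) is at least $0.9$ and the right side is below $0.12$. The zeros of $p$ play no role. One may replace the hypothesis by $(p+q)/2$, where $q$ is a density that is positive exactly outside $A\cup B$.

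The faulty step in [Lee et al., 2021] is its Lemma 5.1, attributed there to [Chung and Lu, 2006]. It claims that Azuma's bound survives if one adds the probabilities of large increments. The increments of the martingale $Y_i=\frac1m\sum_{j\le i}g_p(X_j)$ each have modulus below $c$ with probability $1-\eta$, and $Y_m=f$. So the example also refutes that lemma in the form quoted.

### 3.2. a version without an additive term.

Let $\mathcal R^{\mathrm{abs}}_{\mathcal H}(m)$ be defined like $\mathcal R_{\mathcal H}(m)$, with an absolute value around the sum.

**Theorem 3.6.** *Assume (1.1) with $\eta<1$. Then (1.2) holds with $(1-\eta)^{-m}\mathcal R^{\mathrm{abs}}_{\mathcal H}(m)$ in place of $\mathcal R_{\mathcal H}(m)$.*

*Proof.* Let $E$ be the event that $\sup_h|g_h(X_i)|\le mc$ for all $i$. By (2.1), $\mathbb P(E)\ge(1-\eta)^m\ge1-m\eta$. Given $E$, the samples remain independent, and changing one of them changes $f$ by at most $2c$. By Lemma 3.1,

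$$\mathbb P\big(f>\mathbb E[f\mid E]+\epsilon\;\big|\;E\big)\le\exp\Big(-\frac{\epsilon^2}{2mc^2}\Big).$$

The proof of Lemma 2.3 with absolute values gives $\mathbb E|f|\le2\mathcal R^{\mathrm{abs}}_{\mathcal H}(m)$. Since $\mathbb E[f\mid E]\le\mathbb E|f|/\mathbb P(E)$, the claim follows. □

## 4. Generalisation Bound using a Single Gaussian Rotation

Theorem 6.1 of [Lee et al., 2021] is proved there by splitting $f$ into martingale differences, assuming that each has good smooth approximations, and applying the Maurey–Pisier inequality $m$ times. If all samples are rotated at once, neither the splitting nor the approximation assumption is needed. The conclusion is unchanged.

**Theorem 4.1.** *Let $p=\mathcal N(0,I_d)$, let every $\log h$ be differentiable on $\mathbb R^d$, and put $\delta_{\mathcal H}(x)=\sup_h\|\nabla\log h(x)\|$. For every real $t\ne0$ for which the right side below is finite, $f$ is integrable and*

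$$\mathbb E\big[e^{t(f-\mathbb E[f])}\big]\le\Big(\mathbb E\Big[\exp\Big(\frac{\pi^2t^2}{8m^2}\delta_{\mathcal H}(X)^2\Big)\Big]\Big)^m.$$

*Proof.* Let $\mathbf X,\mathbf Y$ be independent standard Gaussian vectors in $(\mathbb R^d)^m$, and put $Z_s=\mathbf X\sin s+\mathbf Y\cos s$. For each $s$, the vector $Z_s$ and its derivative $\dot Z_s$ are independent standard Gaussians. The functions $f_h(\mathbf x)=\frac1m\sum_ig_h(x_i)$ satisfy

$$\|\nabla f_h(\mathbf x)\|\le\Gamma(\mathbf x)\overset{\text{def}}{=}\frac1m\Big(\sum_{i=1}^m\delta_{\mathcal H}(x_i)^2\Big)^{1/2}.$$

By independence, the right side of the theorem equals $\mathbb E[\exp(\pi^2t^2\Gamma(\mathbf X)^2/8)]$.

As this is finite, $W=\int_0^{\pi/2}\Gamma(Z_s)\|\dot Z_s\|\,ds$ is integrable. When $W<\infty$, each map $s\mapsto f_h(Z_s)$ is everywhere differentiable with an integrable derivative, hence absolutely continuous [Rudin, 1987, Theorem 7.21]. Thus $|f_h(\mathbf X)-f_h(\mathbf Y)|\le W$. Since $\mathbb E[f_h(\mathbf Y)]=0$, we get $\sup_h|f_h(\mathbf X)|\le\mathbb E[W\mid\mathbf X]$, so $f$ is integrable.

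Suppose first that $\mathcal H$ is finite. Let $v(\mathbf x)=\nabla f_h(\mathbf x)$ for the first $h$ with $f_h(\mathbf x)=f(\mathbf x)$. The map $s\mapsto f(Z_s)$ is a finite maximum of absolutely continuous functions, so it is absolutely continuous. At an interior point of differentiability, its derivative is $\langle v(Z_s),\dot Z_s\rangle$, because the selected function touches it from below. Two applications of Jensen's inequality give

$$\begin{aligned}
\mathbb E\big[e^{t(f-\mathbb E[f])}\big]&\le\mathbb E\big[e^{t(f(\mathbf X)-f(\mathbf Y))}\big]\\
&\le\frac2\pi\int_0^{\pi/2}\mathbb E\Big[\exp\Big(\frac{\pi t}2\langle v(Z_s),\dot Z_s\rangle\Big)\Big]ds
=\mathbb E\Big[\exp\Big(\frac{\pi^2t^2}8\|v(\mathbf X)\|^2\Big)\Big].
\end{aligned}$$

Since $\|v\|\le\Gamma$, this proves the finite case. In general, exhaust $\mathcal H$ by increasing finite subclasses. Their maxima converge to $f$ almost surely and in $L^1$, and Fatou's lemma finishes the proof. □

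## 5. Full Example: Light-Tailed Target and Gaussian Mixtures

We work in the setting of Section 8 of [Lee et al., 2021].

- The target satisfies $\mathbb P(\|X\|>r)\le t(r)$ for $r\ge r_0$, where $t$ is a given positive function.
- The class $\mathcal H$ consists of the mixtures $h=\sum_{i=1}^ka_i\varphi_{\mu_i,K_i}$, with $a_i\ge0$, $\sum_ia_i=1$ and
$$\varphi_{\mu,K}(x)=(2\pi)^{-d/2}(\det K)^{1/2}e^{-\frac12(x-\mu)^TK(x-\mu)}.$$
Here $\|\mu_i\|\le R$, and each $K_i$ is symmetric with eigenvalues in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.

That paper prints the power $d/2$ on $\det K$. We use $1/2$, so that the components are densities.

### 5.1. part 1: the correction vanishes.

The following $c$ and $\eta$ are those of Theorem 8.4 of [Lee et al., 2021]. We add the condition $\alpha\ge R/7$, which holds for large $m$ if $\alpha=\alpha(m)\to\infty$.

**Theorem 5.1.** *Let $\alpha_0>0$ and $\alpha\ge\max(r_0,R/7)$ satisfy $\int_\alpha^\infty(R+2s)t(s)\,ds\le2\alpha_0$. Then (1.2) holds without correction for*

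$$mc=4\lambda_{\max}\big(\alpha_0+\alpha(R+\alpha)\big),\qquad\eta=t(\alpha).$$

*Proof.* Integrating the tail gives

$$\mathbb E\big[(R+\|X\|)^2\big]\le(R+\alpha)^2+\int_\alpha^\infty2(R+s)t(s)\,ds\le(R+\alpha)^2+4\alpha_0.$$

The functions $\log h(x)$ are continuous in the parameters and uniformly $O(1+\|x\|^2)$, so the conventions of Section 2 apply.

For all $x,x'$, each component satisfies

$$\varphi_{\mu,K}(x)\le\varphi_{\mu,K}(\mu)\le e^{\lambda_{\max}(R+\|x'\|)^2/2}\,\varphi_{\mu,K}(x').$$

Summing with the weights gives $\log h(x)-\log h(x')\le\frac12\lambda_{\max}(R+\|x'\|)^2$. Averaging over one point or the other, we obtain

$$U(x)\le\tfrac12\lambda_{\max}\big((R+\alpha)^2+4\alpha_0\big),\qquad V(x)\le\tfrac12\lambda_{\max}(R+\|x\|)^2.$$

Since $R+\alpha\le8\alpha$, we have $U\le mc$ everywhere and $V(x)\le mc$ for $\|x\|\le\alpha$. Theorem 3.2 therefore applies with $\tau=0$. □

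### 5.2. part 2: a cover.

The cover in [Lee et al., 2021] is built by approximating eigenvectors one after another. This can be avoided, because the admissible matrices form a ball in the operator norm.

**Lemma 5.2** (Volumetric Bound). *A closed ball of radius $r$ in an $n$-dimensional normed space contains a $u$-net of size at most $(1+2r/u)^n$.*

*Proof.* A maximal subset with pairwise distances above $u$ is a $u$-net. The balls of radius $u/2$ around its points are disjoint and lie in a ball of radius $r+u/2$. Compare volumes. □

**Theorem 5.3.** *Let $R',\epsilon>0$. Put $\rho=R+R'$, $\Delta=\lambda_{\max}-\lambda_{\min}$ and*

$$M=\Big(\frac{\lambda_{\max}}{\lambda_{\min}}\Big)^{d/2}e^{\lambda_{\max}\rho^2/2},\qquad M_\mu=\lambda_{\max}\rho,\qquad M_K=\frac12\Big(\frac d{\lambda_{\min}}+\rho^2\Big).$$

*There is a family of at most*

$$\Big(2+\frac{3\log(1+kM)}\epsilon\Big)^k\Big(1+\frac{6M_\mu R}\epsilon\Big)^{dk}\Big(1+\frac{3\Delta M_K}\epsilon\Big)^{kd(d+1)/2}$$

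*functions such that every $\log h$, $h\in\mathcal H$, is at uniform distance less than $\epsilon$ from one of them on $\{\|x\|\le R'\}$.*

*Proof.* Let $s=\epsilon/3$ and $\|x\|\le R'$. The gradient of $\log\varphi_{\mu,K}(x)$ in $\mu$ is $K(x-\mu)$. Its derivative in $K$ along a symmetric matrix $E$ is

$$\tfrac12\operatorname{tr}(K^{-1}E)-\tfrac12(x-\mu)^TE(x-\mu).$$

On the convex set of admissible parameters, it is therefore $M_\mu$-Lipschitz in $\mu$ and $M_K$-Lipschitz in $K$ for the operator norm.

The admissible $K$ form the operator-norm ball of radius $\Delta/2$ about $\frac12(\lambda_{\min}+\lambda_{\max})I$, in a space of dimension $d(d+1)/2$. By Lemma 5.2, choose an $s/M_\mu$-net of means and an $s/M_K$-net of matrices. These account for the last two factors. Moving each $(\mu_i,K_i)$ to the nets gives a mixture $\tilde h=\sum_ia_i\tilde\varphi_i$ with $|\log\tilde h-\log h|\le2s$.

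Let $\gamma=1/(kM)$, and round each $a_i$ up to the nearest $a_i'\in\{\gamma(e^{js}-1):j=0,1,\dots\}$. At most $2+\log(1+kM)/s$ values occur, which accounts for the first factor. Moreover,

$$0\le a_i'-a_i\le(e^s-1)(a_i+\gamma).$$

The ratio of any two components at $x$ is at most $M$, so $\gamma\sum_i\tilde\varphi_i\le\tilde h$. Hence $h'=\sum_ia_i'\tilde\varphi_i$ satisfies $\tilde h\le h'\le(2e^s-1)\tilde h$. With $\kappa=\frac12\log(2e^s-1)<s$, the function $\log h'-\kappa$ is within $2s+\kappa<\epsilon$ of $\log h$. □

**Remark 5.4.** The size stated in Theorem 8.11 of [Lee et al., 2021] also needs repair. It equals zero when $\Delta=0$. In addition, its constant $M_a$ has $\Delta$ in the exponent, whereas comparing components with different means requires $\lambda_{\max}$.

Once that exponent is corrected, we have $M\le M_a$, and our size is no larger than theirs for $\epsilon\le\min(1,3\Delta M_K)$. Indeed, the factors for the means agree. For the other factors, use $\log(1+y)\le\sqrt y$ and $d(d+1)/2=d+\binom d2$, together with

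$$2+\frac{3\sqrt{kM}}\epsilon\le\frac{6k\sqrt{M_a}}\epsilon,\qquad1+\frac{3\Delta M_K}\epsilon\le\min\Big(\frac{6d\Delta M_K}\epsilon,\;1+\frac{3\cdot2^{d+3}\lambda_{\max}M_K}\epsilon\Big).$$

## References

[Adamczak, 2008] Adamczak, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability*, 13:1000–1034.

[Chung and Lu, 2006] Chung, F. and Lu, L. (2006). Concentration inequalities and martingale inequalities: a survey. *Internet Mathematics*, 3(1):79–127.

[Combes, 2015] Combes, R. (2015). An extension of McDiarmid's inequality. arXiv:1511.05240.

[Eshima et al., 2026] Eshima, H., Esposito, A. R., and Paudice, A. (2026). A one-sided McDiarmid-type inequality for heavy tails via reverse KL tensorization. arXiv:2610.21103.

[Kontorovich, 2014] Kontorovich, A. (2014). Concentration in unbounded metric spaces and algorithmic stability. In *International Conference on Machine Learning*. arXiv:1309.1007.

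[Kulynych and Asoodeh, 2026] Kulynych, B. and Asoodeh, S. (2026). Integral probability boundaries. arXiv:2610.38036.

[Kutin, 2002] Kutin, S. (2002). Extensions to McDiarmid's inequality when differences are bounded with high probability. Technical report, University of Chicago.

[Lee et al., 2021] Lee, D. and colleagues (2021). Assessing generalizability of maximum likelihood estimation. Note dated March 27, 2021.

[Maurer and Pontil, 2021] Maurer, A. and Pontil, M. (2021). Some Hoeffding- and Bernstein-type concentration inequalities. arXiv:2102.06304.

[McDiarmid, 1989] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

[Mohri et al., 2018] Mohri, M., Rostamizadeh, A., and Talwalkar, A. (2018). *Foundations of Machine Learning*. MIT Press.

[Pisier, 1986] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, pages 167–241. Springer.

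[Rudin, 1987] Rudin, W. (1987). *Real and Complex Analysis*, third edition. McGraw-Hill.

[Warnke, 2016] Warnke, L. (2016). On the method of typical bounded differences. *Combinatorics, Probability and Computing*, 25(2):269–299.
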